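# Shuffling the Data, Cycling the Step-Size: Extrapolating Away the Noise of Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson–Romberg extrapolation is used in stochastic optimization to remove bias. We show that under without-replacement sampling it can also remove the noise, to any order. We consider parallel SGD runs that read the same permutations, cycle through $B$ step sizes of order $\gamma$, and are combined once, at the end, with fixed weights. For smooth quasi-strongly monotone variational inequalities we determine the optimal accuracy for every $B$. Uniformly over all sequences of permutations, the optimal error has order exactly $\gamma^{\lfloor 2(B+1)/3\rfloor}$. Under random reshuffling, the optimal mean-squared error has order exactly $\gamma^{\lfloor 8(B+1)/5\rfloor}$, except that it is $\gamma^5$ for $B=2$. Thus constant step sizes cannot improve on $\gamma^3$, while cyclic ones reach every power of $\gamma$. The proofs reduce both questions to the lightest polynomial relation among the power sums of the step sizes.

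## 1 Introduction

Finite-sum variational inequality problems (VIPs) include empirical risk minimization, saddle-point problems and equilibrium computation. They are commonly solved by stochastic gradient descent (SGD) with a constant step size $\gamma$. The iterates then settle near the solution $x^*$, with an error made of a systematic part, the bias, and a random part, the noise. Two devices reduce this error.

▶ *Random reshuffling* visits every component once per epoch, in a fresh random order. It lowers the mean-squared error (MSE) from $O(\gamma)$ to $O(\gamma^2)$ (Mishchenko et al., 2020), but leaves a bias of order $\gamma$ (Gürbüzbalaban et al., 2021).

▶ *Richardson–Romberg extrapolation* combines runs with step sizes $\gamma$ and $2\gamma$ so that the leading bias cancels (Dieuleveut et al., 2020).

Emmanouilidis, Vlatakis-Gkaragkounis and Vidal (2026) extrapolate two reshuffled runs that share their permutations, and report an $O(\gamma^3)$ bias with an $O(\gamma^2)$ MSE. In their account, reshuffling is responsible for the MSE and extrapolation for the bias.

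Their construction suggests that extrapolation might do more. The permutation affects an epoch only at second order in the step size, and runs that share it receive the same noise. This leads to our question:

> *Can a fixed linear combination of reshuffled runs cancel the noise itself, without knowing or choosing the permutations, and to what order?* (★)

The obstacle is that a run with a larger step size also forgets faster, so the runs weight past permutations differently. We remove it by using runs that take the same total step over each block of epochs, but divide it differently.

**Our contributions.** Define

$$q_B=\Big\lfloor \tfrac{2(B+1)}3\Big\rfloor,\qquad r_B=\max\Big\{\Big\lfloor \tfrac{8(B+1)}5\Big\rfloor,\;2q_B+1\Big\}.$$

The first entry attains the maximum unless $B=2$.

> **Main Result** (informal; see Theorems 4.1–4.3). With blocks of $B$ epochs, the best extrapolation scheme has error of order $\gamma^{q_B}$ against arbitrary permutations. The best MSE under random reshuffling is of order $\gamma^{r_B}$.

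| Block length $B$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Pathwise order $q_B$ | 1 | 2 | 2 | 3 | 4 | 4 | 5 | 6 | 6 |
| MSE order $r_B$ | 3 | 5 | 6 | 8 | 9 | 11 | 12 | 14 | 16 |

⋆ *Cancellation of the noise.* The weights depend only on $B$, yet the first guarantee holds for every realization of the permutations.

⋆ *Exact order barriers.* Neither exponent can be improved by adding runs. The case $B=1$ covers every combination of final iterates of constant-step runs with shared permutations.

⋆ *A correction.* The bias of the two-run method is in general of order $\gamma^2$, so the reported $O(\gamma^3)$ bound fails (Section 5). With $B=4$, the entire error is $O(\gamma^3)$.

## 2 Problem setup and assumptions

We seek a zero $x^*$ of $F=\frac1n\sum_{i=1}^nF_i$, where $F_i:\mathbb R^d\to\mathbb R^d$.

**Assumption 2.1 (Quasi-strong monotonicity).** There is $\mu>0$ such that $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$.

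**Assumption 2.2 (Smoothness).** Each $F_i$ is $C^\infty$.

For a given $B$, only finitely many derivatives on a bounded set are used. Let $\varphi_t$ be the flow of $\dot x=-F(x)$, and let $J=\nabla F(x^*)$. Assumption 2.1 gives, for $t\ge0$,

$$\|\varphi_t(x)-x^*\|\le e^{-\mu t}\|x-x^*\|,\qquad \langle Jv,v\rangle\ge\mu\|v\|^2. \tag{1}$$

For a permutation $\omega$ of $[n]$, let $H_\omega(x;t)$ be the result of the updates $x\leftarrow x-\frac tnF_{\omega(i)}(x)$ for $i=1,\dots,n$. Thus $t$ is the step size summed over the epoch.

## 3 The algorithmic framework

A *pattern* is a vector $a\in(0,\infty)^B$. A *scheme of block length $B$* is a finite set $\mathcal P$ of patterns with real weights $w_a$ summing to one. The patterns and weights do not depend on $\gamma$ or on the problem.

> **Algorithm 1 (Cyclic extrapolation).** Start one run at $x_0$ for each $a\in\mathcal P$.
>
> 1. In block $k=0,\dots,K-1$, all runs receive the same data permutations $\omega_{k,1},\dots,\omega_{k,B}$ and the same *arrangement* $\pi_k\in\mathfrak S_B$.
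> 2. Run $a$ applies $H_{\omega_{k,l}}(\,\cdot\,;\gamma a_{\pi_k(l)})$ for $l=1,\dots,B$. Let $x_k(a)$ be its iterate after $k$ blocks.
> 3. Return $\hat x_K=\sum_{a\in\mathcal P}w_a\,x_K(a)$.

The arrangements may be deterministic or random, and are chosen independently of the data permutations. Taking $\pi_k=\mathrm{id}$ gives ordinary periodic step sizes. The runs never exchange iterates, and no artificial noise is added. *Random reshuffling* means that the $\omega_{k,l}$ are independent and uniform.

## 4 Theoretical guarantees

### 4.1 Guarantees for arbitrary permutations

**Theorem 4.1.** For every $B\ge1$ there is a scheme of block length $B$ with the following property. For every problem satisfying Assumptions 2.1–2.2 and every $x_0$, there are $C,\gamma_0>0$ such that

$$\|\hat x_K-\varphi_{K\gamma}(x_0)\|\le C\gamma^{q_B}$$

for all $\gamma\le\gamma_0$, all $K$, and all permutations and arrangements. In particular,

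$$\|\hat x_K-x^*\|\le e^{-\mu\gamma K}\|x_0-x^*\|+C\gamma^{q_B}.$$

**Remark 1.** Taking $\gamma=q_B\log K/(\mu K)$ gives squared error $\tilde O(K^{-2q_B})$ after $O_B(K)$ passes in total. Every polynomial rate is therefore available with a bounded number of runs, even if an adversary chooses the permutations. The constants depend on $B$, $\mu$, $\|x_0-x^*\|$ and bounds on the $F_i$ and their derivatives, but not on $n$.

### 4.2 Guarantees for random reshuffling

Random permutations allow a higher order. To reach it, we shuffle the step sizes as well as the data.

**Theorem 4.2.** For every $B\ge1$ there is a scheme of block length $B$ with the following property. Under Assumptions 2.1–2.2, with random reshuffling and independent uniform arrangements,

$$\limsup_{K\to\infty}\mathbb E\|\hat x_K-x^*\|^2=O(\gamma^{r_B})\qquad(\gamma\to0).$$

### 4.3 Optimality

**Theorem 4.3.** Fix any scheme of block length $B$ and any rule for the arrangements. For each statement below, there are $c>0$ and a problem with smooth, globally Lipschitz components and strongly monotone $F$ for which it holds, with $x_0=x^*$ and all small $\gamma$.

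1. For every realization of the arrangements, $\liminf_{K}\sup_\omega\|\hat x_K-x^*\|\ge c\gamma^{q_B}$.
2. Under random reshuffling, $\liminf_{K}\mathbb E\|\hat x_K-x^*\|^2\ge c\gamma^{r_B}$.

**Remark 2.** Sampling without replacement is essential. Take $F_{1,2}(x)=x\mp1$ with independent indices. In any scheme, the output is an affine function of the sampled signs. As $K\to\infty$, the coefficients of the last $O(1/\gamma)$ signs sum to at least $1/2$. By Cauchy–Schwarz, the MSE is $\Omega(\gamma)$ for every $B$.

## 5 A solvable example

Let $F_1(x)=x+1$ and $F_2(x)=3x-1$, so that $x^*=0$. One epoch with step size $h$ per update is

$$x\mapsto(1-h)(1-3h)\,x+h^2(1+2\varepsilon),$$

where $\varepsilon=\pm1$ records the order.

**Constant step sizes.** Under random reshuffling the stationary mean is $h/(4-3h)$. The extrapolated iterate $2x^{[h]}-x^{[2h]}$ therefore has limiting mean

$$\frac{-6h^2}{(4-3h)(4-6h)}=-\tfrac38h^2+O(h^3).$$

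The dynamics are affine, so centered Gaussian perturbations do not change this mean. This contradicts the cubic bias bound of Emmanouilidis et al. (2026).

**Alternating step sizes.** Let three runs alternate between two step sizes, and output

$$\hat x=5\,x^{[h,\,h]}-2\,x^{[3h/2,\,h/2]}-2\,x^{[h/2,\,3h/2]}. \tag{2}$$

All three contract at the same rate to first order. In every epoch, the weighted sum of their squared step sizes is $h^2\big(5-2\cdot\frac94-2\cdot\frac14\big)=0$. The leading term thus cancels for either value of $\varepsilon$. Up to rescaling $\gamma$, (2) is a scheme for Theorem 4.1 with $B=2$. It has pathwise error $O(h^2)$ on every problem in our class.

## 6 Conclusion

The noise of reshuffled SGD can be extrapolated away once the step size is allowed to cycle, and the block length determines exactly how far. Two questions remain open. We have not determined the smallest number of runs that achieves a given order. For strictly periodic step sizes ($\pi_k=\mathrm{id}$), our proofs place the optimal MSE exponent between $2q_B+1$ and $r_B$, and these coincide only for a few small $B$.

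# Supplemental Material

## A Additional related literature

**Rates for reshuffling.** For strongly convex objectives with Lipschitz Hessians, one constant-step run has rate $\tilde\Theta((nK)^{-2}+n^{-1}K^{-3})$ after $K$ epochs (Safran and Shamir, 2020; Li, 2026). Cha et al. (2023) prove lower bounds for nonnegative averages of one run. Emmanouilidis (2027) surveys the area.

**Higher orders through the data order.** Following each permutation by its reverse improves the rate on quadratics (Rajput et al., 2022). It gives MSE $O(\gamma^4)$ when combined with momentum (Shaw and Whalley, 2025), and rate $\tilde O(n^{-1}K^{-4})$ with anchored extragradient steps (Chae et al., 2024). These methods control the permutations and reach a fixed order. Ours leave the permutations untouched and reach every order.

**Multi-product integrators.** Linear combinations of compositions are standard in numerical integration (Chin, 2008). The closest work is Blanes et al. (2023). They combine periodic compositions with unequal substeps, delay the summation, and find order barriers for a few substeps from identities among the order conditions. Algorithm 1 has the same architecture. Their basic map is the same at every step. Ours changes unpredictably, so error terms from different epochs cannot be pooled. This produces different order conditions, whose barrier we find for every $B$.

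**Limitations.** We assume more smoothness than the reshuffling results above, and the number of runs in our construction grows quickly with $B$. The lower bounds concern fixed combinations of final iterates, and the hard operators are not gradients. We claim no improvement in oracle complexity over full-gradient or variance-reduced methods, which converge linearly.

## B Proof roadmap

Appendix C expands a run in monomials of its pattern, uniformly in time. Appendix D constructs weights that annihilate the low-order monomials. Appendices E and F deduce the upper bounds. Appendix G shows that some monomial always survives, and builds a problem that exposes it.

We take $x^*=0$ throughout. Implied constants are independent of $\gamma$, time, the permutations and the arrangements. We write

$$\Delta=\Big\{a\in(0,\infty)^B:\sum_la_l=1\Big\},\qquad \Lambda f=\sum_{a\in\mathcal P}w_af(a).$$

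A multi-index $\alpha\in\mathbb N^B$, or the monomial $a^\alpha$, is *heavy* if some $\alpha_l\ge2$.

## C A uniform expansion of the iterates

Let $\Phi_k(x;\eta)$ be the map of block $k$ with $\gamma a$ replaced by $\eta\in\mathbb R^B$.

**Lemma C.1.** The Taylor series of $\Phi_k(x;\eta)-\varphi_{\eta_1+\dots+\eta_B}(x)$ at $\eta=0$ contains only heavy monomials.

*Proof.* Both $H_\omega(x;t)$ and $\varphi_t(x)$ equal $x-tF(x)+O(t^2)$. A derivative at $\eta=0$ of order at most one in each $\eta_l$ involves only these first-order expansions and their $x$-derivatives. It is unchanged if each epoch map is replaced by the corresponding flow, and the flows compose to $\varphi_{\sum\eta_l}$. ∎

Fix $M\ge1$, and let $\mathcal A$ be the set of heavy $\alpha$ with $|\alpha|\le M$. For $a\in\Delta$ and $x$ in a fixed ball,

$$\Phi_k(x;\gamma a)=\varphi_\gamma(x)+\sum_{\alpha\in\mathcal A}\gamma^{|\alpha|}a^\alpha G_{k,\alpha}(x)+O(\gamma^{M+1}). \tag{3}$$

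The smooth maps $G_{k,\alpha}$ depend on the permutations and arrangement of block $k$, but not on $a$ or $\gamma$. Their derivatives and the remainder are bounded independently of $n$. Indeed, an epoch composes $n$ maps that are each within $O(1/n)$ of the identity in every local $C^j$ norm in $(x,t)$, so the chain rule and Grönwall's inequality apply.

For $\theta\in\mathbb R^{\mathcal A}$, define $X_0(\theta)=x_0$ and

$$X_{k+1}(\theta)=\Psi_k(X_k(\theta),\theta),\qquad \Psi_k(x,\theta)=\varphi_\gamma(x)+\gamma\sum_{\alpha\in\mathcal A}\theta_\alpha G_{k,\alpha}(x).$$

Put $Z_K^{\alpha_1\dots\alpha_m}=\frac1{m!}\partial_{\theta_{\alpha_1}}\cdots\partial_{\theta_{\alpha_m}}X_K(0)$. These coefficients do not depend on the pattern.

**Lemma C.2.** For small $\gamma$, the coefficients with $m\le M$ are $O(1)$. For $a\in\Delta$,

$$x_K(a)=\varphi_{K\gamma}(x_0)+\sum_{m=1}^{M-1}\ \sum_{\alpha_1,\dots,\alpha_m\in\mathcal A}\gamma^{\sum_i(|\alpha_i|-1)}\,a^{\sum_i\alpha_i}\,Z_K^{\alpha_1\dots\alpha_m}+O(\gamma^M). \tag{4}$$

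Moreover, replacing $x_0$ by $0$ changes $x_K(a)$ by $O(e^{-\mu\gamma K/4}+\gamma^M)$.

*Proof.* By (1), choose $\rho\in(0,1]$ so that the symmetric part of $\nabla F$ is at least $\frac\mu2I$ on the ball of radius $\rho$. If $\mu\gamma\le1$, any sequence with $\|y_{k+1}-\varphi_\gamma(y_k)\|\le\gamma\mu\rho/4$ satisfies

$$\|y_k\|\le e^{-\mu\gamma k}\|y_0\|+\rho/2.$$

By induction, this applies to $x_k(a)$ and to $X_k(\theta)$ when $\gamma$ and $\|\theta\|$ are below fixed thresholds. Both sequences stay in the ball of radius $\|x_0\|+1$. Both lie in the ball of radius $\rho$ from some time $k_0=O(1/\gamma)$ on.

We have $\nabla_x\Psi_k=I-\gamma\nabla F+O(\gamma^2+\gamma\|\theta\|)$. On the relevant ball, $\Psi_k$ therefore has Lipschitz constant $\ell_k=1+O(\gamma)$ for $k<k_0$. After reducing the thresholds, it has constant $\ell_k=1-\mu\gamma/4$ for $k\ge k_0$. Hence

$$\prod_{j\le i<k}\ell_i=O(e^{-\mu\gamma(k-j)/4}). \tag{5}$$

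Consequently, $u_0=0$ and $u_{k+1}\le\ell_ku_k+\gamma b$ imply $u_k=O(b)$.

Set $\theta_\alpha(a)=\gamma^{|\alpha|-1}a^\alpha$, which is $O(\gamma)$. By (3) and (5), $x_k(a)=X_k(\theta(a))+O(\gamma^M)$. The last assertion of the lemma also follows from (5).

Every partial derivative of $\Psi_k$ of positive order, other than $\nabla_x\Psi_k$, is $O(\gamma)$. Thus a $\theta$-derivative $\partial X_k$ satisfies

$$\partial X_{k+1}=\nabla_x\Psi_k\,\partial X_k+O(\gamma)$$

once the derivatives of lower order are bounded. By (5) and induction, all derivatives up to order $M$ are bounded. Taylor's formula in $\theta$, with $X_K(0)=\varphi_{K\gamma}(x_0)$, gives (4). ∎

## D Relations among power sums

Write $p_j=\sum_la_l^j$ and $p_\lambda=\prod_ip_{\lambda_i}$, with $p_\emptyset=1$. Call a partition *reduced* if all its parts are at least $2$. Define two weights on such parts, and extend them additively to reduced partitions:

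$$W_1(j)=\lceil j/2\rceil,\qquad W_2(j)=\min\{2j-2,\lceil3j/2\rceil\}.$$

Their deficits $D_1(j)=\frac23j-W_1(j)$ and $D_2(j)=\frac85j-W_2(j)$ are nonnegative, and

$$D_1(3)=0,\quad D_1(j)\le\tfrac j6;\qquad D_2(5)=0,\quad D_2(j)\le\tfrac{3j}5,\quad D_2(j)\le\max\{\tfrac45,\tfrac j{10}\}\ \text{ for }j\ge3. \tag{6}$$

We use the following facts (Macdonald, 1995, §I.2). The ring of symmetric functions over $\mathbb R$ is freely generated by the $p_j$, and also by the elementary functions $e_j$. Specialization to $B$ variables has kernel $(e_{B+1},e_{B+2},\dots)$. Finally,

$$e_j=\sum_{|\lambda|=j}\epsilon_\lambda z_\lambda^{-1}p_\lambda, \tag{7}$$

where $\epsilon_\lambda=\prod_i(-1)^{\lambda_i-1}$, $z_\lambda=\prod_jj^{m_j(\lambda)}m_j(\lambda)!$, and $m_j(\lambda)$ counts the parts equal to $j$.

**Lemma D.1.** Suppose a nontrivial finite combination $\sum c_\lambda p_\lambda$ over reduced partitions vanishes on $\Delta$.

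1. Some $\lambda$ with $c_\lambda\ne0$ has $W_1(\lambda)\ge q_B$.
2. If $B\ge2$, some $\lambda$ with $c_\lambda\neq0$ has $W_2(\lambda)\ge\lfloor8(B+1)/5\rfloor$.

*Proof.* **Step 1: the top coefficients are polynomial in the multiplicities.** This is the device of character polynomials (Macdonald, 1995, §I.7). Let $N$ be the largest size with a nonzero coefficient. The symmetric function $\sum c_\lambda p_\lambda p_1^{N-|\lambda|}$ is nonzero, and by homogeneity it vanishes in $B$ variables. Hence $k:=N-B-1\ge0$, and the function equals

$$\sum_{|\nu|\le k}g_\nu\,p_\nu\,e_{N-|\nu|}$$

for some real $g_\nu$. By (7), every reduced $\lambda$ of size $N$ has

$$c_\lambda=\frac{\epsilon_\lambda}{z_\lambda}P\big(m_2(\lambda),\dots,m_k(\lambda)\big),\qquad P=\sum_{\nu\text{ reduced},\ |\nu|\le k}g_\nu\epsilon_\nu\prod_jj^{m_j(\nu)}(m_j)_{m_j(\nu)}.$$

Here $(m)_i=m(m-1)\cdots(m-i+1)$. By the choice of $N$, the polynomial $P$ is nonzero.

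**Step 2: a partition with many parts equal to $b$.** Suppose $N\ge2k+3$, and let $b\in\{3,5\}$. We find $\lambda=\nu\cup(b^t)\cup(L)$ of size $N$ with

$$c_\lambda\ne0,\qquad|\nu|\le k,\qquad L\ge3,\qquad|\nu|+L\le2k+b+2. \tag{8}$$

Write $P=\sum_\nu P_\nu(m_b)\prod_{j\ne b}(m_j)_{m_j(\nu)}$, where $\nu$ now has no part $b$ and $|\nu|\le k$. The degree of $P_\nu$ is at most $u=\lfloor(k-|\nu|)/b\rfloor$. Choose $\nu$ of least size with $P_\nu\ne0$.

The integer $t_0=\lfloor(N-|\nu|-k-3)/b\rfloor$ is at least $u$. So there is an integer $t\ge0$ in $[t_0-u,t_0]$ with $P_\nu(t)\ne0$. Put $L=N-|\nu|-bt$. Then

$$k+3\le L\le(k+3)+(b-1)+(k-|\nu|).$$

Since $L>k$, the part $L$ does not affect the value of $P$. By minimality of $\nu$, that value is a positive multiple of $P_\nu(t)$. This proves (8).

**Step 3: bounding the deficit.** The weights are integers and $N=B+1+k$. It therefore suffices to find $\lambda$ of size $N$ with $c_\lambda\ne0$ and

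$$D_1(\lambda)<\tfrac{2k}3+1\quad\text{for part 1},\qquad D_2(\lambda)<\tfrac{8k}5+1\quad\text{for part 2}.$$

If $N\ge2k+3$, combine (6) and (8). The choice $b=3$ gives $D_1(\lambda)\le(2k+5)/6$. The choice $b=5$ gives $D_2(\lambda)\le\frac{3k}5+\frac{k+4}5$. Both suffice.

If $N\le2k+2$, take any $\lambda$ of size $N$ with $c_\lambda\ne0$. Then $D_1(\lambda)\le(2k+2)/6$ and $D_2(\lambda)\le(6k+6)/5$. The first bound always suffices. The second suffices because $k\ge B-1\ge1$ in part 2. ∎

Call a scheme *symmetric* if its patterns and weights are invariant under permuting coordinates.

**Corollary D.2.** There is a symmetric scheme with patterns in $\Delta$ such that $\Lambda p_\lambda=0$ for all nonempty reduced $\lambda$ with $W_1(\lambda)<q_B$. For $B\ge2$, the same holds with the condition $W_2(\lambda)<\lfloor8(B+1)/5\rfloor$.

*Proof.* By Lemma D.1, these finitely many functions, together with $1$, are linearly independent on $\Delta$. Choose points at which their evaluation matrix is invertible. Solve for weights with $\Lambda1=1$ and $\Lambda p_\lambda=0$, and average over $\mathfrak S_B$. ∎

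Let $\langle a^\beta\rangle$ be the average of $a^\beta$ over coordinate permutations. Define the subadditive functions

$$U_1(\beta)=\sum_l\lceil\beta_l/2\rceil,\qquad U_2(\beta)=\sum_l\lceil3\beta_l/2\rceil.$$

For heavy $\beta$, we have $U_1(\beta)\le|\beta|-1$ and $U_2(\beta)\le2|\beta|-1$.

**Lemma D.3.** If $\beta$ is heavy, then on $\Delta$ the function $\langle a^\beta\rangle$ is a combination of $p_\lambda$ with $\lambda$ nonempty and reduced, and

$$W_1(\lambda)\le U_1(\beta),\qquad W_2(\lambda)\le\min\{U_2(\beta),\,2|\beta|-2\}.$$

*Proof.* By inclusion–exclusion over coinciding indices, $\langle a^\beta\rangle$ is a combination of power-sum products whose parts arise by merging the nonzero entries of $\beta$. Each product has a part at least $2$. Delete the parts equal to $1$, since $p_1=1$ on $\Delta$. The bounds follow from subadditivity of the ceiling and from $W_2(j)\le2j-2$. ∎

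## E Proof of Theorem 4.1

Take the first scheme of Corollary D.2, and apply $\Lambda$ to (4) with $M\ge q_B$. Consider a term with $\sum_i(|\alpha_i|-1)<q_B$, and put $\beta=\sum_i\alpha_i$. Then

$$U_1(\beta)\le\sum_iU_1(\alpha_i)<q_B.$$

By symmetry and Lemma D.3, $\Lambda a^\beta=\Lambda\langle a^\beta\rangle=0$. Every other term of the sum is $O(\gamma^{q_B})$. This proves the first bound, and (1) gives the second. ∎

## F Proof of Theorem 4.2

We give one construction for each entry in the definition of $r_B$. For $B=1$, the first construction already gives $r_1=3$. By Lemma C.2, with $M$ large enough, we may take $x_0=0$. Then $X_k(0)=0$ and $\nabla\varphi_\gamma(0)=e^{-\gamma J}$, which has norm at most $e^{-\mu\gamma}$.

### F.1 The exponent $2q_B+1$

This part needs only that the blocks are i.i.d., so it also covers $\pi_k=\mathrm{id}$.

We claim that each derivative $\partial X_K(0)$ of order at most $M$ has a deterministic limit $z$, independent of $\gamma$, in the sense that

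$$\limsup_K\|\partial X_K(0)-z\|_{L^2}=O(\sqrt\gamma).$$

Differentiating the recursion for $X_k$ at $\theta=0$ gives

$$\partial X_{k+1}=e^{-\gamma J}\partial X_k+\gamma\,Q_k(\text{derivatives of lower order})+O(\gamma^2).$$

Here $Q_k$ is a polynomial whose coefficients are formed from derivatives of $F$ and $G_{k,\alpha}$ at $0$. These are bounded, i.i.d. in $k$, and independent of $\gamma$.

By induction on the order, we may replace the bounded arguments of $Q_k$ by their limits. This changes $\partial X_K$ by $O(\sqrt\gamma)$ in $L^2$ for large $K$. What remains is $\gamma\sum_{k<K}e^{-\gamma J(K-1-k)}\xi_k$, with bounded i.i.d. $\xi_k$. Its variance is $O(\gamma)$ and its limiting mean is $J^{-1}\mathbb E\xi_0+O(\gamma)$. This proves the claim.

Let $q=q_B$, and apply the scheme of Appendix E to (4) with $M=q+1$. For large $K$, its output is

$$\hat x_K^{\gamma}=\gamma^qv+O_{L^2}(\gamma^{q+1/2}),$$

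with $v$ deterministic and independent of $\gamma$. The combination $(2^q\hat x_K^\gamma-\hat x_K^{2\gamma})/(2^q-1)$ is again a scheme of block length $B$. Its limiting MSE is $O(\gamma^{2q+1})$.

### F.2 The exponent $\lfloor8(B+1)/5\rfloor$ for $B\ge2$

Put $r=\lfloor8(B+1)/5\rfloor$ and $M=r$, and take the second scheme of Corollary D.2.

**Step 1: one variable per block.** For $\eta_0,\dots,\eta_{K-1}\in\mathbb R^B$, define

$$Y_0=0,\qquad Y_{k+1}=\varphi_\gamma(Y_k)+\sum_{\alpha\in\mathcal A}\eta_k^\alpha\,G_{k,\alpha}(Y_k).$$

When all $\eta_k$ equal $\eta$, this is $X_k(\theta)$ with $\theta_\alpha=\eta^\alpha/\gamma$.

A term of (4) with $\sum_i|\alpha_i|\ge2M$ is $O(\gamma^M)$, because every $|\alpha_i|\ge2$. The other terms form the Taylor polynomial of $Y_K$ of degree less than $2M$, evaluated at $\eta_k=\gamma a$. Therefore

$$x_K(a)=\sum_{m\ge1}\ \sum_{\boldsymbol\beta}\ \sum_{k_1<\dots<k_m<K}C_{\mathbf k,\boldsymbol\beta}\prod_{i=1}^m(\gamma a)^{\beta_i}+O(\gamma^M). \tag{9}$$

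Here $C_{\mathbf k,\boldsymbol\beta}$ is the coefficient of $\prod_i\eta_{k_i}^{\beta_i}$ in $Y_K$. Each $\beta_i$ is heavy, and $\sum_i|\beta_i|<2M$. Setting the other variables to zero shows that $C_{\mathbf k,\boldsymbol\beta}$ depends only on the randomness of blocks $k_1,\dots,k_m$.

**Step 2: decay of the coefficients.** We show by induction on the degree that

$$\|C_{\mathbf k,\boldsymbol\beta}\|=O(e^{-\mu\gamma(K-k_1)/2}). \tag{10}$$

The coefficient $c_k$ of the same monomial in $Y_k$ vanishes for $k\le k_1$. It satisfies $c_{k+1}=e^{-\gamma J}c_k+g_k$, where $g_k$ has two kinds of terms.

- The nonlinear part of $\varphi_\gamma$ contributes $O(\gamma)$ times products of coefficients of lower degree. One factor involves block $k_1$.
- Only when $k\in\{k_1,\dots,k_m\}$, the $G_{k,\alpha}$ contribute $O(1)$ times such products. One factor involves block $k_1$, unless $k=k_1$.

Hence $\|g_k\|=O\big((\gamma+\mathbf 1_{k\in\{k_i\}})e^{-\mu\gamma(k-k_1)/2}\big)$. Summing against the propagator $e^{-\mu\gamma(K-1-k)}$ proves (10).

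**Step 3: Hoeffding decomposition.** Let $\mathbb E_k$ integrate out the permutations and arrangement of block $k$. For $T\subseteq[m]$, put

$$S_{T,\boldsymbol\beta}=\sum_{k_1<\dots<k_m<K}\ \prod_{i\in T}(I-\mathbb E_{k_i})\prod_{i\notin T}\mathbb E_{k_i}\;C_{\mathbf k,\boldsymbol\beta}.$$

Summing over $T$ recovers $\sum_{\mathbf k}C_{\mathbf k,\boldsymbol\beta}$. Summands with different tuples $(k_i)_{i\in T}$ are orthogonal in $L^2$.

Since $K-k_1\ge\frac1m\sum_i(K-k_i)$, the bound (10) factorizes over $i$. Each index outside $T$ then contributes $O(\gamma^{-1})$ to the norm. By orthogonality, each index in $T$ contributes $O(\gamma^{-1})$ to the squared norm. Thus

$$\mathbb E\big\|\gamma^{\sum|\beta_i|}S_{T,\boldsymbol\beta}\big\|^2=O(\gamma^E),\qquad E=\sum_{i\notin T}(2|\beta_i|-2)+\sum_{i\in T}(2|\beta_i|-1). \tag{11}$$

**Step 4: cancellation.** Because $\pi_k$ is uniform, $\mathbb E_kY_K$ is symmetric in the coordinates of $\eta_k$. So $S_{T,\boldsymbol\beta}$ is unchanged by permuting the entries of any $\beta_i$ with $i\notin T$. In (9), we may therefore replace $a^{\beta_i}$ by $\langle a^{\beta_i}\rangle$ for those $i$.

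After applying the symmetric functional $\Lambda$, the term in (11) is multiplied by

$$\Lambda\Big(\big\langle a^{\sum_{i\in T}\beta_i}\big\rangle\prod_{i\notin T}\langle a^{\beta_i}\rangle\Big).$$

Apply Lemma D.3, using the bound $U_2$ for the first factor (if $T\ne\emptyset$) and $2|\beta_i|-2$ for the others. The argument of $\Lambda$ is a combination of $p_\lambda$ with $\lambda$ nonempty and reduced, and $W_2(\lambda)\le E$. The multiplier is therefore zero whenever $E<r$. The remaining terms are bounded in number, and each has second moment $O(\gamma^r)$. ∎

## G Proof of Theorem 4.3

We condition on the arrangements. All estimates are uniform in them.

### G.1 A product that the scheme does not cancel

Let $\Lambda_s$ be the part of $\Lambda$ carried by patterns with $\sum_la_l=s$. Since the weights sum to one, some $s_0$ has $\Lambda_{s_0}1\ne0$.

The function $e_{B+1}$ vanishes on $\mathbb R^B$. Substitute $p_1=s_0$ in (7) and apply $\Lambda_{s_0}$. The constant term $s_0^{B+1}/(B+1)!$ gives a nonzero contribution. Hence some nonempty reduced $\lambda$ satisfies

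$$|\lambda|\le B+1,\qquad\Lambda_{s_0}p_\lambda\ne0.$$

The deficits are nonnegative, so $W_1(\lambda)\le q_B$ and $W_2(\lambda)\le\lfloor8(B+1)/5\rfloor$.

To *expand* a part $j$, write $p_j=\sum_la_l^j$, and split each $a_l^j$ into $\lfloor j/2\rfloor$ factors $a_l^2$ or $a_l^3$. After expanding some parts, at least one resulting product

$$f=\prod_{i=1}^mf_i$$

has $\Lambda_{s_0}f\ne0$. Each factor is either *signed*, $f_i=a_{l_i}^{d_i}$, or *unsigned*, $f_i=p_{d_i}$, with $d_i\in\{2,3\}$. Let $m_1\ge1$ be the number of signed factors.

- For statement 1, expand every part. Then $\sum_i(d_i-1)=W_1(\lambda)\le q_B$.
- For statement 2, expand all parts of size at least $4$. If there are none, expand one part. Then $m_1+\sum_i(2d_i-2)$ equals $W_2(\lambda)$ in the first case and $2W_1(\lambda)+1$ in the second. Both are at most $r_B$.

### G.2 The problem

The coordinates are $(u_i,v_i)_{i\le m}$ and $z$, and there are $n=3m+1$ components. Put $\sigma_i=-1$ for signed factors and $\sigma_i=1$ for unsigned ones. We specify each component by its update $x\mapsto x-\frac tnF_\bullet(x)$:

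$$\begin{aligned}
\mathsf D_i:&\quad(u_i,v_i)\mapsto(1-t)(u_i,v_i),\\
\mathsf P_i:&\quad(u_i,v_i)\mapsto\big(u_i+t,\ v_i+\sigma_i\kappa t(-u_i)^{d_i-1}\big),\\
\mathsf N_i:&\quad(u_i,v_i)\mapsto\big(u_i-t,\ v_i+\kappa t\,u_i^{d_i-1}\big),\\
\mathsf Z:&\quad z\mapsto(1-t)z+\kappa t\textstyle\prod_iv_i.
\end{aligned}$$

Multiply the terms containing $\kappa$ by a smooth, compactly supported cutoff equal to one near $0$. Then $F(x)=x+\kappa g(x)$, where $g$ is smooth and compactly supported and $g(0)=0$. Fix $\kappa>0$ small enough that $F$ is $\frac12$-strongly monotone. The components are smooth and globally Lipschitz, and $x^*=0$.

In each run, every epoch has $t\asymp\gamma$. Dropping the index $i$, one epoch acts by

$$u'=(1-t)u+t^2\zeta,\qquad v'=(1-t)v+\kappa\varepsilon t^d+cu+c'u^2+O(\gamma^{d+1}). \tag{12}$$

The coefficients depend only on $t$ and the relative order of $\mathsf D,\mathsf P,\mathsf N$:

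- $\zeta=-1$ for the order $\mathsf{PDN}$, $\zeta=1$ for $\mathsf{NDP}$, and $\zeta=0$ otherwise;
- $\varepsilon=1$ if $\mathsf P$ precedes $\mathsf N$, and $\varepsilon=\sigma$ otherwise;
- $c=O(\gamma^{d-1})$, while $c'=0$ for $d=2$ and $c'=O(\gamma)$ for $d=3$.

Starting from zero, we have deterministically $u_i=O(\gamma)$, $v_i=O(\gamma^{d_i-1})$ and $z=O(\gamma)$. Each update changes $v_i$ by $O(\gamma^{d_i})$. In particular, the cutoff is inactive for small $\gamma$.

### G.3 Tilting the permutations

We use a change of measure, as in the Hammersley–Chapman–Robbins bound. Generate each uniform permutation by sorting independent uniform time stamps, and call the resulting law $\mathbb P$.

Fix $\tau>0$. Take $\delta=1$ for statement 1 and $\delta=\sqrt\gamma$ for statement 2. For every signed $i$ and each of the last $\lfloor\tau/\gamma\rfloor$ blocks, consider the epoch that uses entry $l_i$ of the pattern. Multiply the density by

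$$1-\delta+6\delta\,\mathbf 1\{\mathsf D_i,\mathsf P_i,\mathsf N_i\text{ occur in this order in that epoch}\}.$$

Call the new law $\mathbb Q$. Each factor has mean $1$ and second moment $1+5\delta^2$. Under $\mathbb Q$, the stamp triples for different $i$ and different epochs, and the stamps of $\mathsf Z$, remain independent.

We still have $\mathbb E_{\mathbb Q}\zeta=0$. By (12), $\mathbb E_{\mathbb Q}u=0$ and $\mathbb E_{\mathbb Q}u^2=O(\gamma^3)$ at the start of each epoch, and $u$ is independent of that epoch's order.

For an unsigned factor, $\varepsilon=1$. For a signed factor, $\mathbb E_{\mathbb Q}\varepsilon$ equals $\delta$ in tilted epochs and $0$ in the others. Let $V_{i,k}$ be the mean of $v_i$ after $k$ blocks in a run with pattern $a$, and let $s=\sum_la_l$. Then (12) gives

$$V_{i,k+1}=(1-\gamma s)V_{i,k}+\kappa\gamma^{d_i}\delta_{i,k}f_i(a)+O(\gamma^{d_i+1}).$$

Here $\delta_{i,k}=1$ for unsigned $i$. For signed $i$, it equals $\delta$ in the tilted blocks and $0$ before them.

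Let $y$ be $\gamma$ times the number of tilted blocks completed so far. Once the initial transient has decayed,

$$V_{i,k}=\kappa\gamma^{d_i-1}\frac{f_i(a)}s\times\begin{cases}\delta(1-e^{-sy})&\text{if }i\text{ is signed}\\1&\text{if }i\text{ is unsigned}\end{cases}\quad+\;O(\gamma^{d_i}).$$

Condition on the current stamp of $\mathsf Z$. The values $v_i$ that it reads are then independent. Each differs by $O(\gamma^{d_i})$ from its value at the start of the block, which is independent of that stamp. Put $\Gamma=\delta^{m_1}\prod_i\gamma^{d_i-1}$. Since $\delta\ge\sqrt\gamma$, the product read by $\mathsf Z$ has mean

$$\kappa^m\Gamma\Big(f(a)s^{-m}(1-e^{-sy})^{m_1}+O(\sqrt\gamma)\Big).$$

Summing the linear recursion for $z$ and combining the runs gives, for large $K$,

$$\mathbb E_{\mathbb Q}\hat z_K=\kappa^{m+1}\Gamma\Big(\sum_s(\Lambda_sf)\,s^{-m}\psi(s\tau)+O(\sqrt\gamma)\Big), \tag{13}$$

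where $\hat z_K$ is the $z$-coordinate of $\hat x_K$ and

$$\psi(y)=\int_0^ye^{-(y-y')}(1-e^{-y'})^{m_1}\,dy'.$$

### G.4 Conclusion of the proof

The function $\psi$ is entire, nonconstant and bounded on $[0,\infty)$. It therefore has infinitely many nonzero Taylor coefficients $\psi_j$. The $j$-th Taylor coefficient in $\tau$ of the sum in (13) is

$$\psi_j\sum_s(\Lambda_sf)\,s^{j-m}.$$

For large $j$, the largest $s$ with $\Lambda_sf\ne0$ dominates, and such an $s$ exists by G.1. The sum in (13) is thus not identically zero. Fix $\tau>0$ at which it is nonzero. Then $|\mathbb E_{\mathbb Q}\hat z_K|\ge c\Gamma$ for some $c>0$, all small $\gamma$, and all large $K$.

For statement 1, we have $\delta=1$ and $\Gamma\ge\gamma^{q_B}$. Hence

$$\sup_\omega\|\hat x_K\|\ge|\mathbb E_{\mathbb Q}\hat z_K|\ge c\gamma^{q_B}.$$

For statement 2, we have $\delta=\sqrt\gamma$ and $\Gamma^2\ge\gamma^{r_B}$. Moreover,

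$$\mathbb E_{\mathbb P}\big(d\mathbb Q/d\mathbb P\big)^2\le(1+5\gamma)^{m\tau/\gamma}\le e^{5m\tau}.$$

By Cauchy–Schwarz,

$$\mathbb E_{\mathbb P}\|\hat x_K\|^2\ge e^{-5m\tau}\,(\mathbb E_{\mathbb Q}\hat z_K)^2\ge c^2e^{-5m\tau}\gamma^{r_B}.\qquad∎$$
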